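# Robustness Can Raise the Cost of Recourse from $\varepsilon$ to $\varepsilon^{1/d}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attribution provides recourse if a rejected user can get accepted by moving a limited distance in the direction it indicates. It is robust if it depends continuously on the user. Fokkema, de Heide and van Erven proved that these properties can be incompatible. We determine how far the limit on the distance must be relaxed before the incompatibility disappears. In every dimension $d\ge2$ we construct one piecewise polynomial model for which, at a suitable threshold, every user is within $\varepsilon$ of acceptance, yet every robust attribution makes some user travel at least $\varepsilon^{1/d}/(28d^3)$. If users may choose among $k$ robust attributions, the lower bound has order $\varepsilon^{1/\lceil d/k\rceil}$. These exponents are optimal for all $d$ and $k$: we prove matching upper bounds for every tame class of models, which includes the usual neural networks with a fixed architecture. In the worst case it therefore takes exactly $d$ attributions to stay within a constant factor of the optimal cost. Finally, we find the exact cost of robust recourse when the rejected users form a bounded convex set.

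## 1 Introduction

A person who is rejected by a machine learning model $f$ usually wants to know what to do next. Algorithmic recourse answers with a change to their features $x\in\mathbb R^d$ that would reverse the decision. The change should be affordable, and people in nearly the same situation should get nearly the same advice. We study how much the second requirement costs in terms of the first.

**Attributions and Robustness.** Fokkema et al. (2023) model the advice as an attribution vector $\varphi(x)\in\mathbb R^d$. They call $\varphi$ *recourse sensitive* if every user who can succeed within a budget $\delta$ can do so by moving in the direction $\varphi(x)$, and *robust* if it is continuous. Their main theorem gives models for which no attribution has both properties.

**The Role of the Budget.** That theorem fixes $\delta$ and then chooses the model, so it leaves open whether a somewhat larger budget would resolve the conflict. Their analysis of the unit disc suggests that it might. Every user in the disc can leave it at cost at most $1$, and robust recourse is impossible for $1\le\delta<2$ but possible for $\delta>2$. If a factor of two were always enough, the impossibility would be easy to live with.

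**Main Contributions.** We show that no constant factor is enough, even for one fixed model, and we find the true rate:

> *Suppose all users in $[-1,1]^d$ have recourse at cost $\varepsilon$. To serve them with $k$ robust attributions, a budget of order $\varepsilon^{1/\lceil d/k\rceil}$ is sufficient for every tame class of models, and necessary for one explicit piecewise polynomial model.*

Section 2 gives the definitions. The lower bound is Theorem 5 in Section 3, and Section 4 discusses its consequences. The upper bound is Theorem 7 in Section 5. Section 6 shows that, for a convex rejection region, the best robust attribution gives all rejected users the same direction. Proofs are in the appendices.

### 1.1 Related Work

**Impossibility Results.** The closest work is that of Fokkema et al. (2023), whose definitions we use. Bilodeau et al. (2024) prove limitations of complete and linear attributions, and Caraker et al. (2026) treat feature rankings under collinearity. We know of no earlier result that determines the rate at which the budget must grow to make a continuous attribution possible.

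**Several Explanations at Once.** Mothilal et al. (2020) generate diverse counterfactuals, and Fokkema et al. propose set-valued explanations as a way around their theorem. Leofante and Potyka (2024) obtain a weak form of robustness by reporting all nearly optimal counterfactuals, of which there are typically infinitely many. We quantify what a fixed number achieves.

**Other Costs of Robustness.** Dominguez-Olmedo et al. (2022) and Pawelczyk et al. (2023) study recommendations that stay valid under perturbations. This constrains each recommendation separately, whereas continuity links those of different users.

**Geometric Tools.** Our upper bound adapts an argument of Katz and Rogers (2018) for semialgebraic Kakeya sets: choose segments definably, bound their multiplicity, and use that a Jacobian is polynomial along each segment. We combine it with covering estimates of the kind found in Wongkew (1993) and Yomdin and Comte (2004). For $k=1$ these ideas suffice, while general $k$ needs a further dimension reduction (Lemma 15). The case $k\ge d$ is close in spirit to regular projection theorems (Mostowski, 1985; Oudrane, 2021).

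Our lower bound applies the Borsuk–Ulam theorem to a hypersurface that branches in the manner of Williams (1974). Topological arguments about continuous families of lines also appear in Murphy and Pakianathan (2013). The new ingredient here is a hypersurface that forces contact of order $d$ on every continuous direction field.

## 2 The Cost of Robust Recourse

**Setting.** Except in Section 6, the domain is $\mathcal X=[-1,1]^d$ with $d\ge2$, and distances are Euclidean. A continuous model $f:\mathcal X\to\mathbb R$ and a threshold $\tau$ divide the users into
$$U=\{x\in\mathcal X: f(x)\ge\tau\}\qquad\text{and}\qquad K=\mathcal X\setminus U,$$
who are accepted and rejected, respectively. We always assume $U\neq\varnothing$. With budget $\delta$, user $x$ can reach the accepted points
$$T(x)=\{y\in U:\|y-x\|\le\delta\}.$$
This is the unconstrained classification setting of Fokkema et al. For $k=1$, the next definition is theirs.

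**Definition 1.** A list of attributions $\varphi_1,\dots,\varphi_k:\mathcal X\to\mathbb R^d$ is *robust* if each $\varphi_j$ is continuous. It is *recourse sensitive at budget $\delta$* if, whenever $T(x)\ne\varnothing$, there are $j$, $\alpha>0$ and $y\in T(x)$ with $\varphi_j(x)=\alpha(y-x)$.

**Definition 2.** The *cost of recourse* and the *cost of robust recourse* are
$$r(f,\tau)=\max_{x\in\mathcal X}\operatorname{dist}(x,U),$$
$$\rho_k(f,\tau)=\inf\{\delta\ge r(f,\tau):\text{some robust list of length $k$ is recourse sensitive at budget }\delta\}.$$

Thus, for $r\le\delta<\rho_k$, everyone can afford recourse but no robust list provides it to everyone. Throughout, we write
$$m=\lceil d/k\rceil .$$

**Model Classes.** We compare $\rho_k$ with $r$ within a class of bounded complexity.

**Definition 3.** A class $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^n\}$ of continuous models is *tame* if $(\theta,x)\mapsto f_\theta(x)$ is definable in an o-minimal expansion of the real field.

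Polynomials of bounded degree form a tame class. By Wilkie (1996), so do the continuous functions computed by a fixed network built from arithmetic operations, maxima, exponentials and logarithms, with arbitrary weights. This covers ReLU, sigmoid, tanh and softmax layers.

### 2.1 Scattered Acceptance Example

Some bound on complexity is needed for the comparison to be informative.

**Example 4.** Let $d\ge3$, let $U$ be a finite $\varepsilon$-net of $\mathcal X$ with at least two points, and take $f=-\operatorname{dist}(\cdot,U)$ and $\tau=0$. Then $r\le\varepsilon$. Delete from $\mathcal X$ all lines through two points of $U$. The remainder is connected and dense.

A robust attribution that serves everyone directs each remaining user to exactly one point of $U$. This partitions the remainder into finitely many relatively closed sets, so all its users are directed to the same point. Hence $\rho_1\ge\sqrt d$, however small $\varepsilon$ is.

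These models become more complicated as $\varepsilon$ decreases. In the next section the model stays fixed and only the threshold changes.

## 3 Impossibility Far Beyond the Optimal Budget

### 3.1 Main Impossibility Result

**Theorem 5.** *For every $d\ge2$ there is a $1$-Lipschitz, piecewise polynomial model $f_d$ with the following property. For every $\varepsilon\in(0,1]$ and $k\ge1$, the threshold $\tau=\varepsilon/(2^{d+1}d^{3/2})$ satisfies*
$$r(f_d,\tau)\le\varepsilon\qquad\text{and}\qquad\rho_k(f_d,\tau)\ge\frac{\varepsilon^{1/\lceil d/k\rceil}}{14\cdot2^k d^3}.$$

For instance, take $k=1$ and $\varepsilon=2^{-d}$. Every user is then exponentially close to acceptance, but some user must travel at least $1/(56d^3)$. The same exponents occur for smooth models.

**Corollary 6.** *For every $d\ge2$ there are $n$ and $c>0$ such that, for every $\varepsilon\in(0,1]$, some polynomial $q$ of degree at most $n$ has $r(q,0)\le\varepsilon$ and $\rho_k(q,0)\ge c\,\varepsilon^{1/\lceil d/k\rceil}$ for all $k$.*

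### 3.2 The Model

Put $\kappa=1/(2d)$ and $B=2d^2$. Let $S$ be a sum of $d$ independent random variables that are uniform on $[-1/B,1/B]$, so $|S|\le\kappa$. Define a smoothed ReLU and a smoothed maximum by
$$A(z)=\mathbb E\max(z+S,0),\qquad M(a,b)=a+A(b-a).$$
Both are piecewise polynomial, and $M(a,b)=\max(a,b)$ when $|a-b|\ge\kappa$. Now define finite sets $\mathcal G_i$ of functions of $x_1,\dots,x_i$ by
$$\mathcal G_1=\{\pm x_1\},\qquad\mathcal G_{i+1}=\{\pm x_{i+1}\}\cup\{\pm M(g,x_{i+1}):g\in\mathcal G_i\}.\tag{1}$$
The model is
$$f_d(x)=\min_{g\in\mathcal G_d}|g(x)|.$$
It rejects a thin layer around each of the sheets $\{g=0\}$.

### 3.3 Proof Idea for Theorem 5

For $d=2$ the sheets form a railway turning triangle. A vertical stem forks into two curves, which merge into the horizontal axis on the left and on the right. Start on the stem with a normal arrow pointing right. Travel up the left curve, along the axis, and down the right curve. The arrow comes back pointing left.

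The inner product of the arrow with a continuous attribution has changed sign, so it vanishes somewhere. There the attribution is tangent to the track. A user who follows it needs distance of order $\sqrt\tau$ or more to leave a layer of thickness $\tau$.

In dimension $d$, the recursion (1) gives a whole sphere $\mathbb S^{d-1}$ of points on oriented sheets. Antipodal parameters give the same point and locally the same sheet, with opposite orientations. The derivatives of the sheet's defining function in the direction $\varphi_j$ are therefore odd functions on the sphere. By the Borsuk–Ulam theorem, any $d-1$ of them have a common zero. This is enough to cancel the first $m-1$ derivatives along all $k$ attributions. At the resulting user, moving a distance $t$ gains only $O(t^m)$.

## 4 Discussion

**How Many Attributions Are Needed?** Together with Theorem 7 below, Theorem 5 gives the exact worst-case rate for each list length. With $100$ features:

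| Attributions $k$ | 1 | 2 | 10 | 34 to 49 | 50 to 99 | 100 or more |
|---|---|---|---|---|---|---|
| Budget | $\varepsilon^{1/100}$ | $\varepsilon^{1/50}$ | $\varepsilon^{1/10}$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/2}$ | $\varepsilon$ |

In particular, $\rho_k=O(r)$ on every tame class if and only if $k\ge d$.

**Do the Details of the Definitions Matter?** The proof of Theorem 5 controls entire lines, so the bound persists if users may also move against an attribution. The attributions in Theorem 7 are Lipschitz, so the exponents are unchanged if robustness means Lipschitz continuity. We do use that the $k$ attributions are individually continuous. Unlabelled sets that vary continuously in the Hausdorff metric are not covered by the lower bound.

**Who Pays?** Like the theorem of Fokkema et al., our result concerns the worst-off user. It limits what can be guaranteed to everyone and makes no claim about the average cost in a population.

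## 5 Sufficient Budgets for Recourse with Robustness

No tame class has a worse exponent than $f_d$. Moreover, it is enough to point all users towards the same $k$ landmarks.

**Theorem 7.** *For every tame class and every $k\ge1$ there is a constant $C$ with the following property. For each model $f$ in the class and each threshold $\tau$, there are $z_1,\dots,z_k\in\mathcal X$ such that the Lipschitz attributions*
$$\varphi_j(x)=\operatorname{dist}(x,U)\,(z_j-x)\tag{2}$$
*are recourse sensitive at every budget $\delta\ge C\,r(f,\tau)^{1/\lceil d/k\rceil}$. Moreover, $\rho_k\le C\,r^{1/\lceil d/k\rceil}$.*

The proof compares two volumes. Suppose that every choice of landmarks leaves some user rejected after moving a fraction $\lambda$ of the way to each of them. We extract a family of such paths that start near a set of dimension at most $m-1$ and fill a volume of order at least $\lambda^d$. The rejection region has thickness $r$, so near that set it only has room for a volume of order $r\lambda^{d-m}$. Hence $\lambda^m=O(r)$.

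The constant $C$ depends on the class, as it must by Example 4. Particular classes can also have better exponents. Put
$$s_d=2\sqrt d\quad\text{for odd }d,\qquad s_d=\frac{2(d+1)}{\sqrt{d+2}}\quad\text{for even }d.$$

**Proposition 8.** *If $K$ is a union of $N$ convex sets, then $\rho_1\le8d\,s_dN^2\,r$.*

This applies to a ReLU network with $N$ linear regions. The curvature of the sheets in Theorem 5 is therefore essential.

## 6 Convex Rejection Regions: Exact Characterization

Fokkema et al. characterize robust recourse when one feature may change, and ask about several features. We answer this for convex rejection regions, at all budgets that give everyone recourse.

In this section $\mathcal X=\mathbb R^d$, so $r$ is the inradius of $K$. The *width* $w(K)$ is the least distance between two parallel hyperplanes that enclose $K$.

**Theorem 9.** *Let $K$ be non-empty, bounded and convex, and let $\delta\ge r$. The following are equivalent:*

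1. *Some robust attribution is recourse sensitive at budget $\delta$.*
2. *Some attribution $\operatorname{dist}(x,U)\,v$, with a fixed vector $v$, is recourse sensitive at budget $\delta$.*
3. *$\delta\ge w(K)$.*

So $\rho_1=w(K)$, and tailoring a robust attribution to the user does not improve its guarantee. For the unit disc we recover the interval $[1,2)$ from the introduction.

Steinhagen (1922) proved that the width of a convex body is at most $s_d$ times its inradius, with equality for the regular simplex. The largest ratio $\rho_1/r$ for bounded convex regions is therefore exactly $s_d\sim2\sqrt d$. It is attained when $f$ is a maximum of $d+1$ affine functions.

## 7 Conclusion

For tame classes, the conflict between recourse and robustness can persist from the optimal budget $\varepsilon$ up to order $\varepsilon^{1/d}$, and no further. With $k$ attributions the exponent becomes $1/\lceil d/k\rceil$. It remains open how the best constant in Theorem 7 depends on the size of a network, and whether unlabelled sets of $k$ attributions achieve a better exponent than lists.

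## References

- B. Bilodeau, N. Jaques, P. W. Koh and B. Kim. Impossibility theorems for feature attribution. *PNAS* 121, 2024.
- D. Caraker, B. Arnold and D. Rhoads. The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492, 2026.
- R. Dominguez-Olmedo, A.-H. Karimi and B. Schölkopf. On the adversarial robustness of causal algorithmic recourse. *ICML*, 2022.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- H. Fokkema, R. de Heide and T. van Erven. Attribution-based explanations that provide recourse cannot be robust. *JMLR* 24, 2023. arXiv:2205.15834.
- S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.* 8, 1941.
- N. H. Katz and K. M. Rogers. On the polynomial Wolff axioms. *Geom. Funct. Anal.* 28, 2018.
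- F. Leofante and N. Potyka. Promoting counterfactual robustness through diversity. *AAAI*, 2024.
- J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.
- R. K. Mothilal, A. Sharma and C. Tan. Explaining machine learning classifiers through diverse counterfactual explanations. *FAT\**, 2020.
- B. Murphy and J. Pakianathan. Kakeya configurations in Lie groups and homogeneous spaces. arXiv:1303.0895, 2013.
- M. Oudrane. Regular projections and regular covers in o-minimal structures. arXiv:2110.06391, 2021.
- M. Pawelczyk et al. Probabilistically robust recourse: Navigating the trade-offs between costs and robustness in algorithmic recourse. *ICLR*, 2023.
- P. Steinhagen. Über die größte Kugel in einer konvexen Punktmenge. *Abh. Math. Sem. Univ. Hamburg* 1, 1922.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
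- R. F. Williams. Expanding attractors. *Publ. Math. IHÉS* 43, 1974.
- R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 1993.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## Appendix A: Proofs of Section 3

The function $A$ is the ReLU convolved $d$ times with the uniform density on $[-1/B,1/B]$, so it is $C^d$. Differentiating one such convolution gives a central difference quotient, which multiplies the supremum norm by at most $B$. Since $A'(z)=\Pr(z+S>0)$, we get
$$0\le A'\le1,\qquad|A^{(j)}|\le B^{j-1}\quad(1\le j\le d).\tag{3}$$
Also, $A(z)=0$ for $z\le-\kappa$ and $A(z)=z$ for $z\ge\kappa$.

Induction on (1) gives three facts:

- The set $\mathcal G_i$ is closed under negation and has at most $2^i-1$ members up to sign.
- Each $g\in\mathcal G_i$ is $C^d$ and $1$-Lipschitz, because the partial derivatives of $M$ are non-negative and sum to one. Hence $f_d$ is $1$-Lipschitz.
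- Because $M(a+t,b+t)=M(a,b)+t$, each $g\in\mathcal G_d$ has a vector $\sigma\in\{-1,0,1\}^d$ with
$$g(x+t\sigma)=g(x)+t\qquad\text{for all }x\in\mathbb R^d,\ t\in\mathbb R.\tag{4}$$

### A.1 Recourse Is Cheap

**Lemma 10.** *Let $g_1,\dots,g_N$ be continuous functions that each satisfy (4) for some $\sigma\in\{-1,0,1\}^d$. Suppose $0<2N\beta d^{3/2}<\varepsilon\le1$. Then every $x\in\mathcal X$ is within $\varepsilon$ of some $y\in\mathcal X$ with $\min_i|g_i(y)|\ge\beta$.*

*Proof.* Take an axis-parallel cube $Q\subseteq\mathcal X$ of side $s=\varepsilon/\sqrt d$ that contains $x$. Fix $i$ and its vector $\sigma$. Every line parallel to $\sigma$ meets $\{|g_i|<\beta\}$ in length $2\beta\|\sigma\|$. The projection of $Q$ onto $\sigma^\perp$ has area $s^{d-1}\|\sigma\|_1/\|\sigma\|$.

The $N$ sets therefore cover a volume of at most $2N\beta d\,s^{d-1}<s^d$ in $Q$. Any uncovered point of $Q$ will do. ∎

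### A.2 Derivatives Along Lines

Put $H=7dB=14d^3$.

**Lemma 11.** *Let $g\in\mathcal G_d$, $x\in\mathbb R^d$ and $\|v\|\le1$. Then $\gamma(t)=g(x+tv)$ satisfies $|\gamma^{(l)}(t)|/l!\le H^{l-1}$ for all $t$ and $1\le l\le d$.*

*Proof.* As $x$ is arbitrary, it suffices to take $t=0$. The case $l=1$ is the Lipschitz bound. Put $\nu=1/H$ and
$$N(\psi)=\sum_{l=1}^d\frac{|\psi^{(l)}(0)|}{l!}\nu^l,$$
and let $E(\psi)$ be the same sum without the term $l=1$. By the product rule, $N$ is submultiplicative on functions that vanish at $0$.

We show by induction that $E(\gamma)\le7(i-1)B\nu^2$ for $g\in\mathcal G_i$. This bound is at most $\nu$, which implies the lemma.

If $g$ is linear, then $E(\gamma)=0$. Otherwise $\pm\gamma=\gamma_1+A(\omega)$, where $\gamma_1$ comes from $\mathcal G_{i-1}$ and $\omega=\ell-\gamma_1$ for an affine function $\ell$ with $|\ell'|\le1$. By the induction hypothesis, $N(\omega)\le2\nu+E(\gamma_1)\le3\nu$.

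Write $\omega_0=\omega(0)$. At $0$, the function $\pm\gamma$ has the same derivatives of orders $1,\dots,d$ as
$$(1-A'(\omega_0))\gamma_1+A'(\omega_0)\ell+\sum_{j=2}^d\frac{A^{(j)}(\omega_0)}{j!}(\omega-\omega_0)^j.$$
Using (3) and $3B\nu\le1$, we obtain
$$E(\gamma)\le E(\gamma_1)+\sum_{j\ge2}\frac{B^{j-1}(3\nu)^j}{j!}\le E(\gamma_1)+9(e-2)B\nu^2\le E(\gamma_1)+7B\nu^2.\qquad∎$$

### A.3 A Sphere of Oriented Sheets

Write $[x,g]$ for the germ of $g$ at the base point $x$. Thus $[x,g]=[x,g']$ if $g$ and $g'$ agree near $x$. The *value* of $[x,g]$ is $g(x)$, and its *negative* is $[x,-g]$.

Consider a family of germs indexed by a topological space. Call it *coherent* if its base point is continuous and, near each parameter, a single function represents all its germs. In a coherent family, any representative at a given parameter also represents the germs at all nearby parameters. It follows that a family is coherent if it is coherent on each of finitely many closed sets that cover the parameter space.

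**Lemma 12.** *For $1\le i\le d$, let $I_i=[-(d-i)/d,(d-i)/d]$. There is a coherent family $\Gamma_i(p,u)$, indexed by $\mathbb S^{i-1}\times I_i$, of germs of members of $\mathcal G_i$ with base points in $[-1,1]^i$. The germ $\Gamma_i(p,u)$ has value $u$, and*
$$\Gamma_i(-p,-u)=-\Gamma_i(p,u).\tag{5}$$

*Proof.* For $i=1$ and $p=\pm1$, take $\Gamma_1(p,u)=[pu,\,px_1]$. Now suppose that $\Gamma_i$ is given, with $i<d$.

*A path along the smoothed maximum.* Let $p\in\mathbb S^{i-1}$, $u\in I_{i+1}$ and $z\in[-1-u,\,2\kappa]$. Put $a=u-A(z)$. Since $0\le A(z)\le2\kappa=1/d$, we have $a\in I_i$. Write $\Gamma_i(p,a)=[x,g]$ and define
$$\Lambda(p,u,z)=\big[(x,\,a+z),\ M(g,x_{i+1})\big].$$
This does not depend on the representative $g$, and it is coherent in $(p,u,z)$. Its value is $M(a,a+z)=a+A(z)=u$.

At the left endpoint, $z=-1-u\le-2/d<-\kappa$. There $a=u$, and $M(g,x_{i+1})=g$ near the base point, so
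$$\Lambda(p,u,-1-u)=[(x,-1),\,g],\qquad\text{where }[x,g]=\Gamma_i(p,u).\tag{6}$$
At the right endpoint, $z=2\kappa>\kappa$. There $M(g,x_{i+1})=x_{i+1}$ near the base point, so
$$\Lambda(p,u,2\kappa)=[(x^*,u),\,x_{i+1}],\tag{7}$$
where $x^*=x^*(p,u)$ is the base point of $\Gamma_i(p,u-2\kappa)$. The last coordinate $u+z-A(z)$ is non-decreasing in $z$, so it stays in $[-1,u]$.

*The upper hemisphere.* Write its points as $q=(\sqrt{1-s^2}\,p,\,s)$ with $0\le s\le1$, and set
$$\Gamma_{i+1}(q,u)=\begin{cases}\Lambda\big(p,\,u,\,(1-2s)(-1-u)+4s\kappa\big),&0\le s\le\tfrac12,\\[3pt]\big[((2-2s)x^*,\,u),\ x_{i+1}\big],&\tfrac12\le s\le1.\end{cases}$$
By (7), the formulas agree at $s=1/2$. At the pole $s=1$ the germ does not depend on $p$, and the base point is continuous there because $x^*$ is bounded. So the family is coherent on the closed upper hemisphere. Its values are $u$, and its base points lie in $[-1,1]^{i+1}$.

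*The lower hemisphere.* Define $\Gamma_{i+1}(q,u)=-\Gamma_{i+1}(-q,-u)$. On the equator this agrees with the previous definition, by (6) and by (5) for $\Gamma_i$. The two halves therefore form a coherent family with the required properties. ∎

### A.4 Proofs of Theorem 5 and Corollary 6

We use the Borsuk–Ulam theorem in this form (Matoušek, 2003): every continuous odd map $\mathbb S^{d-1}\to\mathbb R^n$ with $n\le d-1$ has a zero.

**Lemma 13.** *For every robust list $\varphi_1,\dots,\varphi_k$ there is a user $x\in\mathcal X$ such that*
$$f_d(y)\le H^{m-1}\|y-x\|^m\qquad\text{for all $j$ and all }y\in x+\mathbb R\varphi_j(x).$$

*Proof.* For $p\in\mathbb S^{d-1}$, write $\Gamma_d(p,0)=[x,g]$ and define
$$F_{j,l}(p)=\frac{\mathrm d^l}{\mathrm dt^l}\,g\big(x+t\varphi_j(x)\big)\Big|_{t=0},\qquad1\le j\le k,\quad1\le l\le m-1.$$
These numbers depend only on the germ. They are continuous in $p$, because the family is coherent, $g$ is $C^d$ and each $\varphi_j$ is continuous. By (5), replacing $p$ by $-p$ preserves $x$ and negates the germ, so they are odd.

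There are $k(m-1)\le d-1$ of these functions, so they have a common zero $p$. (If $m=1$, take any $p$.) For the corresponding $[x,g]$ we also have $g(x)=0$, which settles the case $\varphi_j(x)=0$.

Otherwise let $v=\varphi_j(x)/\|\varphi_j(x)\|$. The derivatives of $g(x+tv)$ of orders $0,\dots,m-1$ vanish at $t=0$. Taylor's theorem and Lemma 11 give
$$f_d(x+tv)\le|g(x+tv)|\le H^{m-1}|t|^m.\qquad∎$$

**Proof of Theorem 5.** Lemma 10, with $N\le2^d-1$ and $\beta=\tau$, gives $r\le\varepsilon$.

Suppose that a robust list is recourse sensitive at a budget $\delta\ge r$. The user $x$ from Lemma 13 has $T(x)\neq\varnothing$. Hence some $y\in T(x)$ lies in one of the sets $x+\mathbb R\varphi_j(x)$, and
$$\tau\le f_d(y)\le H^{m-1}\delta^m.\tag{8}$$
Since $H\tau\ge2^{-d}\varepsilon$ and $d/m\le k$, this gives
$$\delta\ge\frac{(H\tau)^{1/m}}{H}\ge\frac{\varepsilon^{1/m}}{2^kH}.\qquad∎$$

**Proof of Corollary 6.** Run the recursion (1), replacing each occurrence of $A$ by one of its polynomial pieces in all possible ways. This gives polynomials $P_1,\dots,P_N$ that depend only on $d$. Each satisfies (4), since that identity used no property of $A$. At every point, every $g\in\mathcal G_d$ takes the same value as one of them.

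Put $\tau=\varepsilon/(3N\sqrt{2N}\,d^{3/2})$ and
$$q=\Big(\frac12-\sum_{i=1}^N\frac{\tau^2}{P_i^2+\tau^2}\Big)\prod_{i=1}^N(P_i^2+\tau^2).$$
This is a polynomial whose degree is bounded in terms of $d$.

If $|P_i(y)|\ge\sqrt{2N}\,\tau$ for all $i$, then $q(y)\ge0$. So Lemma 10 gives $r(q,0)\le\varepsilon$. Conversely, $q(y)\ge0$ implies $|P_i(y)|\ge\tau$ for all $i$, and hence $f_d(y)\ge\tau$. Thus (8) also holds for a robust list that is recourse sensitive for $q$ at a budget $\delta\ge r(q,0)$. Since $\tau/\varepsilon$ depends only on $d$, the lower bound follows. ∎

## Appendix B: Proofs of Section 5

We use the following standard facts about o-minimal expansions of the real field (van den Dries, 1998, Chapters 3, 4, 6 and 7; van den Dries and Miller, 1996, Section 4). Sets and maps obtained from a definable family by a fixed first-order formula, possibly with extra real parameters, again form a definable family.

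- **Choice.** A point can be selected from each non-empty member of a definable family, as a definable function of the parameters.
- **Finiteness.** The members of a definable family have a uniformly bounded number of connected components.
- **Smoothness.** For a definable family of maps on subsets of $\mathbb R^n$, each domain splits into a null set and boundedly many open cells on which the map is $C^2$. The cells form a definable family.
- **Dimension.** Dimension depends definably on the parameters and does not increase under definable maps. The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$. A definable set of dimension at most $e$ meets only finitely many hyperplanes of a given direction in dimension $e$.

All cubes are axis-parallel. Constants, including those in $O(\cdot)$, may depend on the definable family but never on its member.

### B.1 Three Lemmas on Definable Families

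The first lemma is standard. We include a proof to make the uniformity explicit.

**Lemma 14.** *Let $S\subseteq\mathbb R^n$ range over a definable family.*

1. *If $\dim S\le e$, $Q$ is a cube of side $b$ and $0<a\le b$, then $S\cap Q$ is covered by $O((b/a)^e)$ cubes of side $a$.*
2. *There is $c>0$ such that every member $S\subseteq[-1,1]^n$ of positive volume contains a cube of side $c\operatorname{vol}(S)$.*

*Proof.* For part 1 we use induction on $e$. The case $e=0$ is Finiteness. For $e\ge1$, choose a grid of mesh $a$ whose hyperplanes all meet $S$ in dimension less than $e$.

A grid cube that meets $S\cap Q$ either contains a component of $S\cap Q$ in its interior, or meets $S\cap Q\cap\Pi$ for some grid hyperplane $\Pi$. There are $O(1)$ cubes of the first kind. Only $O(b/a)$ grid hyperplanes meet $Q$, and by induction each accounts for $O((b/a)^{e-1})$ cubes of the second kind.

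For part 2, apply part 1 to $\partial S$. The cubes of a grid of mesh $a\le2$ that meet $\partial S$ have total volume at most $Ca$, where we may take $C\ge2^n$. For $a=\operatorname{vol}(S)/(2C)$, some grid cube meets $S$ but not $\partial S$, and so lies in $S$. ∎

The next lemma produces the integer $m=\lceil d/k\rceil$.

**Lemma 15.** *Let $\xi:\mathcal X^k\to\mathbb R^d$ range over a definable family of maps whose images have dimension at most $d-1$. There is $c>0$ such that each $\xi$ admits an index $j$, a $d$-dimensional cube $P\subseteq\mathcal X$ of side $c$, and a cube $D\subseteq\mathcal X^k$ of dimension at most $m-1$, with the following property. Every $z\in P$ is the $j$-th entry of some $\zeta\in\mathcal X^k$ with $\xi(\zeta)\in\xi(D)$.*

*Proof.* On an open cell where $\xi$ is $C^2$, its derivative has rank at most $d-1$, since otherwise the image would have interior points. At a point of such a cell, choose among the $kd$ partial derivatives a basis $(\partial_l\xi)_{l\in I}$ of their span that spans the largest volume. Then $|I|\le d-1$, and Cramer's rule gives
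$$\partial_i\xi=\sum_{l\in I}a_{il}\,\partial_l\xi\quad\text{with }|a_{il}|\le1,\qquad\text{for all }i\notin I.\tag{9}$$

For each cell and each $I$ with $|I|\le d-1$, consider the points where $(\partial_l\xi)_{l\in I}$ are independent and (9) holds. These boundedly many definable sets cover $\mathcal X^k$ up to a null set. By Lemma 14, one of them contains a cube $Q$ of side $2s$, for a constant $s>0$. In the interior of $Q$, the coefficients $a_{il}$ are uniquely determined and $C^1$.

The $kd$ coordinates form $k$ blocks of size $d$. One of them, say the $j$-th block $J$, satisfies
$$|I\cap J|\le\lfloor(d-1)/k\rfloor=m-1.$$
Use coordinates centred at the centre of $Q$. Let $P=\{z\in\mathbb R^J:\|z\|_\infty\le s/(4d)\}$. Let $D$ consist of the vectors $y$ supported on $I\cap J$ with $\|y\|_\infty\le s/2$.

Fix $z\in P$ and consider the $C^1$ vector field
$$V=\sum_{i\in J\setminus I}z_i\Big(e_i-\sum_{l\in I}a_{il}e_l\Big).$$
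By (9), $\xi$ is constant along its trajectories, and $\|V\|_\infty\le s/4$. A trajectory that starts at $y\in D$ therefore stays in the interior of $Q$ up to time $1$. Its endpoint $\Psi(y)$ is continuous in $y$ and satisfies
$$\xi(\Psi(y))=\xi(y),\qquad\|\Psi(y)-y\|_\infty\le s/4,\qquad\Psi(y)_i=z_i\quad(i\in J\setminus I).$$

It remains to match the coordinates in $I\cap J$. The continuous map
$$y\mapsto z_{I\cap J}-(\Psi(y)-y)_{I\cap J}$$
sends $D$ into itself, so it has a fixed point $y$ by Brouwer's theorem. Then $\zeta=\Psi(y)$ agrees with $z$ on all of $J$, and $\xi(\zeta)\in\xi(D)$. ∎

The last lemma adapts the argument of Katz and Rogers (2018, Section 3) from prescribed directions to prescribed landmarks.

**Lemma 16.** *Let $\eta:P\to\mathbb R^d$ range over a definable family of maps on cubes $P\subseteq\mathbb R^d$. Let $0<\lambda\le1$, and let $W$ be a measurable set that contains $h_t(z)=(1-t)\eta(z)+tz$ for all $z\in P$ and $t\in[0,\lambda]$. Then $\lambda^d\operatorname{vol}(P)=O(\operatorname{vol}(W))$.*

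*Proof.* Let $P'\subseteq P$ be the union of the open cells on which $\eta$ is $C^2$, which has full measure. Let $J_t(z)$ be the Jacobian determinant of $h_t$ at $z\in P'$.

The sets $\{z\in P':h_t(z)=y,\ J_t(z)\ne0\}$ are discrete by the inverse function theorem. They form a definable family, so their sizes are at most a constant $N$. The area formula gives
$$\int_{P'}|J_t(z)|\,\mathrm dz\le N\operatorname{vol}(W)\qquad(0\le t\le\lambda).$$

For fixed $z$, $J_t(z)$ is a polynomial in $t$ of degree at most $d$, and $J_1(z)=1$. Lagrange interpolation at the nodes $t_i=i\lambda/d$ yields
$$1\le(d/\lambda)^d\sum_{i=0}^d|J_{t_i}(z)|.$$
Integrating over $P'$ completes the proof. ∎

### B.2 Proof of Theorem 7

Write $r=r(f,\tau)$. If $r=0$, then $K$ is empty and any landmarks work. So let $r>0$.

Let $Z\subseteq\mathcal X$ be the boundary of $K$ in $\mathbb R^d$. It is compact and has dimension at most $d-1$. Every $x\in K$ is within $r$ of $Z$, because the segment from $x$ to a nearest accepted point meets $Z$.

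Call $\zeta=(z_1,\dots,z_k)\in\mathcal X^k$ *$\lambda$-blocked* if some $x\in K$ has $(1-t)x+tz_j\in K$ for all $j$ and all $t\in[0,\lambda]$.

**Claim.** *There is a constant $C_0$ such that, if $r\le\lambda\le1$ and every $\zeta$ is $\lambda$-blocked, then $\lambda^m\le C_0r$.*

To prove this, move the witness $x$ for $\zeta$ to a point of $Z$ within distance $r$. Each point $(1-t)x+tz_j$ then moves by at most $r$. By Choice, there is therefore a map $\xi:\mathcal X^k\to Z$, definable uniformly in $(\theta,\tau,\lambda)$, with
$$\operatorname{dist}\big((1-t)\xi(\zeta)+tz_j,\ Z\big)\le2r\qquad\text{for all $\zeta$, $j$ and }t\in[0,\lambda].$$

Take $P$ and $D$ from Lemma 15, and put $Y=\xi(D)$. Then $\dim Y\le m-1$. Cubes are described by finitely many parameters, so $Y$ belongs to a fixed definable family. By Lemma 15 and Choice, there is a map $\eta:P\to Y$, again from a fixed definable family, such that all points
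$$h_t(z)=(1-t)\eta(z)+tz,\qquad z\in P,\quad t\in[0,\lambda],$$
lie within $2r$ of $Z$. These points also lie within $2\lambda$ of $Y$ in the maximum norm.

We now apply Lemma 14 at two scales. Cover $Y$ by $O(\lambda^{-(m-1)})$ cubes of side $\lambda$, and enlarge each about its centre to side $9\lambda$. Since $r\le\lambda$, the enlarged cubes contain every point of $Z$ that is within $2r$ of some $h_t(z)$. In each enlarged cube, cover $Z$ by $O((\lambda/r)^{d-1})$ cubes of side $r$, and enlarge those to side $5r$. Their union $W$ contains every $h_t(z)$, and
$$\operatorname{vol}(W)=O\big(\lambda^{-(m-1)}(\lambda/r)^{d-1}r^d\big)=O(r\lambda^{d-m}).$$
The side of $P$ is a positive constant, so Lemma 16 gives $\lambda^d=O(r\lambda^{d-m})$. This proves the claim.

Choose $C_1\ge1$ with $C_1^m>C_0$, and put $\lambda=\min(1,C_1r^{1/m})$. If $\lambda<1$, then $r\le\lambda$, and the claim gives a tuple that is not $\lambda$-blocked. If $\lambda=1$, no tuple with $z_1\in U$ is $\lambda$-blocked. In either case, use an unblocked tuple in (2).

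Every $x\in K$ then has an index $j$ and a time $t\in(0,\lambda]$ with $y=x+t(z_j-x)\notin K$. As $\mathcal X$ is convex, $y\in U$. Moreover, $\|y-x\|\le2\sqrt d\,\lambda$, and $\varphi_j(x)$ is a positive multiple of $y-x$. Every $x\in U$ has $\varphi_j(x)=0$, which corresponds to $y=x\in T(x)$.

So every user is served within distance $2\sqrt d\,\lambda$. Both assertions follow with $C=2\sqrt d\,C_1$. ∎

### B.3 Proof of Proposition 8

We may assume $r>0$. None of the $N$ convex sets contains a ball of radius greater than $r$. Put $b=s_dr$. By Steinhagen's theorem, stated in Section 6, the $i$-th set lies in a slab $\{|\ell_i|\le b/2\}$, where $\ell_i$ is affine with unit gradient. For a set with empty interior this is immediate.

Put $\mu=4\sqrt d\,N^2b$. We must show that $\rho_1\le2\sqrt d\,\mu$. If $\mu\ge1$, use (2) with any accepted landmark.

Otherwise put $s=1/(2N\sqrt d)$, so that $b<s$. Some coordinate of $\nabla\ell_i$ has absolute value at least $1/\sqrt d$. Hence $\{|\ell_i|<s\}$ occupies at most a fraction $s\sqrt d=1/(2N)$ of $\mathcal X$. There is therefore a point $z\in\mathcal X$ with $|\ell_i(z)|\ge s$ for all $i$.

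Consider the path $x+t(z-x)$ for $0\le t\le1$. If it meets the $i$-th slab, then $\ell_i$ changes along it at rate at least $s-b/2\ge s/2$. So it spends time at most $2b/s$ in that slab, and at most $2Nb/s=\mu<1$ in $K$. It reaches the closed set $U$ by time $\mu$, at distance at most $2\sqrt d\,\mu$ from $x$. The attribution (2) with landmark $z$ gives the bound. ∎

## Appendix C: Proof of Theorem 9

*(3) implies (2).* Let $v$ be a unit normal of a narrowest slab that contains $K$. Since $K$ is open and $\delta\ge w(K)$, we have $x+\delta v\in U$ for every $x\in K$. On $U$ the attribution is zero, which is allowed.

*(2) implies (1).* The attribution in (2) is continuous.

*(1) implies (3).* We extend the topological argument that Fokkema et al. give for the disc. We use Kakutani's (1941) theorem: a set-valued map from a non-empty compact convex subset of $\mathbb R^d$ to itself, with closed graph and non-empty convex values, has a fixed point.

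Suppose that $\varphi$ is robust and recourse sensitive at a budget $\delta$ with $r\le\delta<w(K)$. Every $x\in K$ has $T(x)\ne\varnothing$ and $x\notin T(x)$, so $\varphi(x)\ne0$. Hence $v(x)=\varphi(x)/\|\varphi(x)\|$ is continuous on $K$.

Shrink the closure of $K$ slightly towards an interior point, to obtain a compact convex set $K'\subseteq K$ of width greater than $\delta$. The support function of $K'-K'$ in any unit direction is the width of $K'$ in that direction. So $K'-K'$ contains the closed ball of radius $\delta$ about the origin. It follows that
$$S(x)=\{y\in K':y+\delta v(x)\in K'\}$$
is non-empty for every $x\in K'$. These sets are convex, and the graph of $S$ is closed.

Kakutani's theorem gives a user $x\in S(x)$. By convexity, the whole segment from $x$ to $x+\delta v(x)$ lies in $K$. This user cannot reach $U$ within the budget by following $\varphi(x)$, which contradicts recourse sensitivity. ∎
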